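# Short Proofs for Property Testing of Regular Path Queries and Monadic Datalog

Claude

*Autonomous unpublished manuscript*

**Abstract.** In property testing for databases, an algorithm inspects a bag database through completion and size queries and must distinguish inputs on which a fixed query is false from inputs that are far from making it false. Adler, Lutz, Manière, Przybyłko, and Schulze recently proved two main theorems about recursive queries in this model. Non-answers to any two-way regular path query are constant query testable with one-sided error. Falsity of a self-join free Boolean monadic Datalog program is not, unless the program is equivalent to an α-acyclic one. We give short, self-contained proofs of both theorems. The first proof also covers all α-acyclic Boolean monadic Datalog programs, and the second does not need self-join freeness. Thus, over bag databases, falsity of a Boolean monadic Datalog program is constant query testable with one-sided error if and only if the program is equivalent to an α-acyclic monadic Datalog program.

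## 1 Introduction

When a database is too large to be read, one may still hope to learn something about a query from a few random probes. Property testing makes this precise. A tester with one-sided error must accept whenever the query is false, and it must reject with good probability whenever the query stays true after every deletion of an $\varepsilon$-fraction of the facts. The question is for which queries the number of probes can be independent of the database.

Chen and Yoshida [CY19] introduced a model for this question. Databases are multisets of facts, and the tester may sample or count the facts that complete a partially specified tuple. They showed that falsity of a Boolean union of conjunctive queries is constant query testable with one-sided error exactly when the union is equivalent to an α-acyclic one. Throughout this article we work in their model and consider only one-sided error.

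Adler, Lutz, Manière, Przybyłko, and Schulze [ALM+26] carried the question over to recursive queries. Their main positive result is that non-answers to every two-way regular path query (2RPQ) are constant query testable [ALM+26, Theorem 3.3]. The proof simulates access to a product graph and then invokes the unreachability tester of Yoshida and Kobayashi [YK12].

Their main negative result concerns monadic Datalog (MDLog). If a self-join free Boolean MDLog program is not equivalent to an α-acyclic one, then its falsity is not constant query testable [ALM+26, Theorem 5.1]. This proof is much longer. Two sequences of unravelings and a merging step produce a database with a single cycle or simplex that every derivation must use. Separate reductions for cycles and simplices then transfer the lower bounds of [CY19]. The authors leave open whether self-join freeness can be dropped and whether all α-acyclic programs are testable.

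The aim of this article is to prove both theorems directly, without using any earlier result on property testing. The proofs also answer the two open questions.

For 2RPQs, our tester is a random top-down search for a derivation. To analyze it, we consider for each depth the facts that the search finds with probability at least $2/3$. Until the desired fact is among them, farness forces every further level to account for a constant fraction of all rule applications. This can happen only constantly often. The argument needs neither size queries nor a packing of disjoint witnesses, and it applies equally to branching recursion.

For the lower bound, we do not locate a cycle or simplex at all. We take a database $D$ that satisfies the program although none of its α-acyclic homomorphic preimages does, and we place a copy of all of $D$ on every maximal clique of an explicit graph. The result is far from falsifying the program. Yet a few queries are likely to receive answers that could also have come from an α-acyclic preimage of $D$, which the tester is not allowed to reject.

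*Related Work.* Several ingredients have precedents. Chen and Yoshida sample along a join tree by completion queries [CY19], and Yoshida and Kobayashi analyze a random walk [YK12]. Cutting at a thin layer is used in [ALM+26, Section 4.3] for one family of programs, with layers defined by distance. Our layers are defined by the success probability of the tester. A related choice among thresholds occurs in Zwick's algorithm for almost satisfiable Horn formulas [Zwi98], and Horn satisfiability is known to be constant query testable in the bounded-degree model [Yos11]. The translation in Section 4 is Yannakakis' algorithm [Yan81] written in guarded Datalog [GGV02].

Like the proof in [ALM+26], our lower bound starts from an acyclic approximation of the program. Such approximations go back to [BLR14], and we construct ours by pruning join trees as in [BGP16]. The strategy of showing that a tester keeps meeting new vertices comes from [AKKR08, CY19]. The adjacency condition of our graph is borrowed from key distribution with symmetric polynomials [Blo84, BDH+92].

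## 2 Preliminaries

*Databases.* Fix a finite schema $\mathbf S$. A *database* $D$ is a finite multiset of facts $R(\bar a)$ with $R\in\mathbf S$. A fact of multiplicity $n$ has $n$ *occurrences*, and $|D|$ is the total number of occurrences. The set of constants in $D$ is $\mathrm{adom}(D)$. A *homomorphism* $A\to D$ maps constants to constants so that facts of $A$ go to facts of $D$. It ignores multiplicities.

*Two-Way Regular Path Queries.* Let all relations in $\mathbf S$ be binary. A fact $R(a,b)$ permits a step from $a$ to $b$ with label $R$ and a step from $b$ to $a$ with label $R^-$. A *2RPQ* $q$ is a nondeterministic finite automaton over these labels. A pair $(a_1,a_2)\in\mathrm{adom}(D)^2$ is an *answer* to $q$ on $D$ if $q$ accepts the label sequence of some walk from $a_1$ to $a_2$.

*Datalog.* A *rule* $H\leftarrow p$ consists of an atom $H$, the *head*, and a non-empty conjunction of atoms $p$, the *body*. Rules contain no constants, and all head variables occur in the body. Relations from $\mathbf S$ are called *EDB* relations and do not occur in heads. All other relations are *IDB* relations. A fact is *derivable* from a set of facts if it belongs to the closure of that set under the rules.

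A *Boolean MDLog program* $\Pi$ is a finite set of rules whose IDB relations are unary, except for a nullary relation $\mathsf{goal}$ that occurs in no body. We write $D\models\Pi$ if $\mathsf{goal}()$ is derivable from $D$. If $A\models\Pi$ and $A\to D$, then $D\models\Pi$.

*Acyclicity.* A *join tree* of a set of facts is a tree on these facts in which, for every constant, the facts containing it form a connected subtree. A database is *α-acyclic* if its facts have a join tree. The same definition applies to rule bodies, with variables in place of constants, and a program is α-acyclic if all its bodies are.

We establish α-acyclicity by giving a *running intersection order*. This is a list of the facts such that, for every fact but the first, the constants it shares with earlier facts all occur in a single earlier fact. Linking each fact to such an earlier fact yields a join tree.

*Property Testing.* A *pattern* is an expression $R(\bar a)$ with $R\in\mathbf S$ whose entries are constants or $*$. Its *completions* in $D$ are the occurrences of $R$-facts that agree with it in all positions other than those holding $*$. Given a pattern, a *size query* returns the number of completions. A *completion query* returns the fact of a uniformly random completion, or reports that there is none.

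Let $\varepsilon\in(0,1)$. A database $D$ is *$\varepsilon$-far* from falsifying $\Pi$ if $\Pi$ remains true after every deletion of at most $\varepsilon|D|$ occurrences. An *$\varepsilon$-tester with one-sided error* for falsity of $\Pi$ is a randomized algorithm that accesses $D$ through size and completion queries. It always accepts if $D\not\models\Pi$, and it rejects with probability at least $2/3$ if $D$ is $\varepsilon$-far from falsifying $\Pi$. Falsity of $\Pi$ is *constant query testable with one-sided error* if for every $\varepsilon$ there is such a tester whose number of queries is bounded independently of $D$.

The definitions for *non-answers to a 2RPQ* $q$ are the same. The tester additionally receives $a_1,a_2\in\mathrm{adom}(D)$, and the statement that $(a_1,a_2)$ is an answer to $q$ takes the place of $\Pi$.

## 3 Two-Way Regular Path Queries

We view the transitions of a 2RPQ as rules. Call a rule *guarded* if its body has exactly one EDB atom, the *guard*, and this atom contains all variables of the rule. Here IDB relations may have any arity.

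**Lemma 3.1.** *Fix a finite set of guarded rules and let $\varepsilon\in(0,1)$. There is a randomized algorithm that, given a finite set $I$ of IDB facts and an IDB fact $\gamma_0$, makes at most $(2/\varepsilon)^{O(1/\varepsilon)}$ completion queries to a database $D$ and*

1. *succeeds only if $\gamma_0$ is derivable from $D\cup I$;*
2. *succeeds with probability at least $2/3$ if $\gamma_0$ remains derivable after every deletion of at most $\varepsilon|D|$ occurrences from $D$.*

*Proof.* Let $r\ge1$ bound the number of rules and let $m$ bound the number of IDB atoms in a body. An *application* consists of a rule and an occurrence in $D$ that matches its guard. The match fixes all variables. It thus turns the IDB atoms of the body into facts, the *premises*, and the head into a fact, the *conclusion*. There are at most $r|D|$ applications.

Suppose that the head of a rule $\rho$ matches a fact $\gamma$. Let $Q(\rho,\gamma)$ be the pattern obtained from the guard by replacing the head variables with their values in $\gamma$ and all other variables with $*$. The applications of $\rho$ with conclusion $\gamma$ correspond to the completions of $Q(\rho,\gamma)$ that match the guard. For fixed $\rho$, different facts $\gamma$ give disjoint sets of completions. Hence

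$$\sum_{\rho,\gamma}\#\{\text{completions of }Q(\rho,\gamma)\}\le r|D|.\tag{1}$$

Set $L=\lceil 2r/\varepsilon\rceil$ and $n=2^{m+1}L$. The algorithm is $\mathrm{Search}(\gamma_0,L)$, defined as follows, with independent randomness in all trials and calls.

> $\mathrm{Search}(\gamma,t)$. If $\gamma\in I$, succeed. Otherwise, if $t=0$, fail. Otherwise, make $n$ trials for every rule $\rho$ whose head matches $\gamma$, and succeed if some trial does. A trial makes the completion query $Q(\rho,\gamma)$. It succeeds if the answer matches the guard and $\mathrm{Search}(\beta,t-1)$ succeeds for every premise $\beta$ of the resulting application.

The algorithm makes at most $(rn(m+1))^L$ queries. A successful search exhibits a derivation, which gives Point 1.

For Point 2, let $T_t$ be the set of IDB facts $\gamma$ for which $\mathrm{Search}(\gamma,t)$ succeeds with probability at least $2/3$. More depth can only help, so $I=T_0\subseteq T_1\subseteq\cdots$. Assume that the hypothesis of Point 2 holds but $\gamma_0\notin T_L$. Fix $t<L$, and call an application *active* if all its premises lie in $T_t$.

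(a) *More than $\varepsilon|D|$ active applications have their conclusion outside $T_t$.* Otherwise, we could delete their occurrences. Every remaining application with premises in $T_t$ would have its conclusion in $T_t$. Then $\gamma_0\notin T_t$ would no longer be derivable.

(b) *At most $\varepsilon|D|/2$ active applications have their conclusion outside $T_{t+1}$.* Suppose that the completion query $Q(\rho,\gamma)$ yields an active application with probability at least $1/L$. Then each trial for $\rho$ in $\mathrm{Search}(\gamma,t+1)$ succeeds with probability at least $2^{-m}/L=2/n$. All $n$ trials fail with probability at most $e^{-2}<1/3$, so $\gamma\in T_{t+1}$. For $\gamma\notin T_{t+1}$, therefore, at most a $1/L$-fraction of the completions yield active applications. By (1), these number at most $r|D|/L\le\varepsilon|D|/2$ in total.

By (a) and (b), for every $t<L$ more than $\varepsilon|D|/2$ applications have their conclusion in $T_{t+1}\setminus T_t$. These $L$ sets are disjoint. So there are more than $L\varepsilon|D|/2\ge r|D|$ applications, a contradiction. ∎

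**Theorem 3.2.** *For every 2RPQ $q$, non-answers to $q$ are constant query testable with one-sided error, using only completion queries.*

*Proof.* Take a unary IDB relation $P_s$ for every state $s$ of $q$. Translate transitions $(s,R,s')$ and $(s,R^-,s')$, respectively, into the guarded rules

$$P_s(x)\leftarrow R(x,y)\wedge P_{s'}(y)\qquad\text{and}\qquad P_s(x)\leftarrow R(y,x)\wedge P_{s'}(y).$$

On input $a_1,a_2$, let $I=\{P_s(a_2)\mid s\text{ accepting}\}$ and $\gamma_0=P_{s_0}(a_1)$, where $s_0$ is the initial state. In any database, $\gamma_0$ is derivable with the help of $I$ exactly if $q$ accepts the label sequence of a walk from $a_1$ to $a_2$. Run the algorithm of Lemma 3.1 and reject if and only if it succeeds. ∎

## 4 Monadic Datalog: Upper Bounds

Lemma 3.1 allows several premises per rule. To apply it to α-acyclic programs, it suffices to split their rules along join trees.

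**Theorem 4.1.** *Falsity of every α-acyclic Boolean MDLog program is constant query testable with one-sided error.*

*Proof.* Consider a rule $H\leftarrow p$. Root a join tree of $p$ at an atom that contains the head variable, or anywhere if $H=\mathsf{goal}()$. For the root $\alpha$, put $H_\alpha=H$. For every other atom $\alpha$, let $H_\alpha$ be an atom with a fresh IDB relation whose arguments are the variables that $\alpha$ shares with its parent. Replace the rule with the rules

$$H_\alpha\leftarrow\alpha\wedge\bigwedge_{\beta\text{ child of }\alpha}H_\beta\qquad(\alpha\text{ an atom of }p).$$

A variable that occurs both inside and outside the subtree rooted at $\beta$ occurs in $H_\beta$. Hence matches of the new rules combine along the tree into a match of $p$, and every match of $p$ splits into such matches. The replacement thus preserves the derivable facts of the original relations.

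All variables of the rule for $\alpha$ occur in $\alpha$. If $\alpha$ is an EDB atom, the rule is therefore guarded. Otherwise it has a single variable $x$ and no EDB atom. We then replace it with all rules obtained by adding one EDB atom that has $x$ in one position and distinct fresh variables elsewhere. These rules are guarded. They derive the same facts because every constant of a derivable fact occurs in some fact of the database.

Now apply Lemma 3.1 with $I=\emptyset$ and $\gamma_0=\mathsf{goal}()$, and reject if and only if the algorithm succeeds. ∎

## 5 Monadic Datalog: Lower Bounds

We now prove the converse of Theorem 4.1, up to equivalence. Rule bodies may contain self-joins and EDB relations of any arity.

**Theorem 5.1.** *If a Boolean MDLog program $\Pi$ is not equivalent to an α-acyclic MDLog program, then its falsity is not constant query testable with one-sided error. This holds even for testers that are given the active domain.*

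We need two lemmas. The first contains everything that we use about Datalog.

**Lemma 5.2.** *For $\Pi$ as in Theorem 5.1, there is a database $D\models\Pi$ such that $A\not\models\Pi$ for every α-acyclic database $A$ with $A\to D$.*

*Proof.* Let $m$ bound the number of atoms in a body of $\Pi$. Let $\Pi^*$ consist of all rules $h(H)\leftarrow p'$ such that

- $H\leftarrow p$ is a rule of $\Pi$,
- $p'$ is an α-acyclic conjunction of at most $2m$ atoms over $\mathbf S$ and the unary IDB relations of $\Pi$, and
- $h$ is a homomorphism from $p$ to $p'$.

Up to renaming variables there are finitely many such rules, so $\Pi^*$ is an α-acyclic MDLog program. Whatever it derives is also derived by $\Pi$. As the two programs are not equivalent, some database $D$ satisfies $\Pi$ but not $\Pi^*$.

Let $A\to D$ with $A$ α-acyclic. Then $A\not\models\Pi^*$. The closure $A^+$ of $A$ under $\Pi^*$ therefore adds only unary facts. These can be attached to a join tree of $A$ as leaves, so $A^+$ has a join tree, which we root arbitrarily. We show that $A^+$ is closed under the rules of $\Pi$. Since $\mathsf{goal}()\notin A^+$, this gives $A\not\models\Pi$.

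Let $H\leftarrow p$ be a rule of $\Pi$ and $h$ a homomorphism from $p$ to $A^+$. Close $h(p)$ under least common ancestors in the join tree. This adds at most $m-1$ branching nodes, so the resulting set $X$ has at most $2m$ facts.

List $X$ by increasing depth. If $\alpha'$ precedes $\alpha$, then their least common ancestor is a proper ancestor of $\alpha$ that lies in $X$. The nearest proper ancestor of $\alpha$ in $X$ is thus on the path from $\alpha$ to $\alpha'$, and it contains all constants shared by the two. Hence the list is a running intersection order.

Reading constants as variables, $h(H)\leftarrow\bigwedge X$ is therefore a rule of $\Pi^*$. It follows that $h(H)\in A^+$. ∎

The second lemma provides a graph in which a random extension of a clique is unlikely to touch any given vertex outside the clique. In a vertex-colored graph, let $N_v(C)$ be the set of vertices of color $v$ that are adjacent to all vertices in $C$.

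**Lemma 5.3.** *For every finite set $V\neq\emptyset$ and every $\delta>0$, there is a finite graph $G$, properly colored by $V$, such that for every clique $C$, possibly empty, and every color $v$ not used in $C$:*

1. *$|N_v(C)|$ is positive and depends only on $|C|$;*
2. *for every vertex $y\notin C$, at most a $\delta$-fraction of the vertices in $N_v(C)$ are equal or adjacent to $y$.*

*Proof.* Let $k=|V|$ and choose an integer $n\ge k/\delta$. Take a finite field $F$ with pairwise disjoint subsets $F_v$, $v\in V$, of size $n$. The vertices of color $v$ are the pairs $(a,f)$ where $a\in F_v$ and $f$ is a polynomial over $F$ of degree less than $k$. Vertices $(a,f)$ and $(b,g)$ are adjacent if their colors differ and

$$f(b)=g(a).$$

For fixed $a\in F_v$, the condition $(a,f)\in N_v(C)$ prescribes the values of $f$ at $|C|<k$ distinct points. By interpolation it has $|F|^{k-|C|}$ solutions. This proves Point 1.

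For Point 2, let $y=(b,g)\notin C$. If $y$ has color $v$, then it is adjacent to no vertex of $N_v(C)$ and equal to at most one. Otherwise only adjacency is possible, and there are two cases.

- If no vertex of $C$ has first component $b$, then adjacency to $y$ prescribes one more value of $f$. This leaves a fraction $1/|F|$.
- If $(b,g')\in C$, then $g'\ne g$, and adjacency to $y$ forces $g(a)=f(b)=g'(a)$. This holds for fewer than $k$ of the $n$ choices of $a$.

In all cases the fraction is at most $k/n\le\delta$. ∎

*Proof of Theorem 5.1.* Take $D$ from Lemma 5.2, with all multiplicities equal to one. It is not α-acyclic, so $V=\mathrm{adom}(D)$ is non-empty. Let $\varepsilon=1/(2|D|)$, and suppose that some $\varepsilon$-tester with one-sided error makes at most $c\ge1$ queries. Let $\ell$ be $c$ times the maximum arity in $\mathbf S$, and take $G$ from Lemma 5.3 with $\delta\le1/(2\ell^2)$. For now we assume that the tester uses only constants that it has received in earlier answers. The last step removes this assumption.

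*A database that must be rejected.* Call a clique of $G$ *full* if it uses every color. By Point 1 of Lemma 5.3, every clique extends to a full one. Each full clique carries a copy of $D$, obtained by replacing every $v\in V$ with the clique's vertex of color $v$. Let $B$ be the multiset sum of these copies. The coloring is a homomorphism $B\to D$.

If there are $M$ copies, then $\varepsilon|B|=M/2$. Deleting at most this many occurrences leaves some copy intact. So $B$ is $\varepsilon$-far from falsifying $\Pi$, and the tester rejects $B$ with probability at least $2/3$.

*What the tester sees.* Consider a pattern that has a completion in $B$. Its constants form a clique $C$. Replacing them with their colors gives a pattern over $D$. The completions in $B$ correspond to the pairs that consist of a completion $\varphi$ of this pattern in $D$ and a full clique containing $C$.

By Point 1, a uniformly random full clique containing $C$ can be generated by adding the missing colors one by one, in any order, each time choosing uniformly among the available vertices. We may therefore answer a completion query as follows. Choose $\varphi$ uniformly. While $\varphi$ contains a color $v$ missing from $C$, *draw* a uniformly random vertex from $N_v(C)$ and add it to $C$. Return the copy of $\varphi$ on $C$.

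Let $K$ be the set of vertices drawn so far during the run. Call a draw from $N_v(C)$ *clean* if the drawn vertex is neither equal nor adjacent to a vertex of $K\setminus C$. There are at most $\ell$ draws. By Point 2, each fails to be clean with probability at most $\ell\delta$, whatever happened before. All draws are thus clean with probability at least $1-\ell^2\delta\ge1/2$.

Since $1/2+2/3>1$, some run of positive probability rejects and has only clean draws. Fix such a run, and let $K$ now be the set of all vertices drawn in it.

*A database that must be accepted.* The *trace* of a fact is the pattern obtained by replacing its constants outside $K$ with $*$. We build a database $A$ with one fact for each trace that arises in $B$. This fact is obtained by filling the stars with distinct fresh constants used nowhere else. Its multiplicity is the number of occurrences in $B$ with that trace. Sending each fact of $A$ to a fact of $B$ with the same trace shows that $A\to B\to D$.

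Every pattern with constants from $K$ has equally many completions in $A$ and in $B$, since being a completion depends only on the trace. Every fact returned in the run is its own trace, so it has the same multiplicity in both databases. The fixed rejecting run therefore also has positive probability on $A$.

It remains to see that $A$ is α-acyclic. List the returned facts first, in order of first appearance, followed by the other facts of $A$. Let $Y$ be the set of constants that a fact $\alpha$ shares with earlier facts. Fresh constants are not shared, so $Y$ is a subset of $K$ and a clique of $G$. If $|Y|\le1$, there is nothing to check.

Otherwise, let $x$ be the vertex of $Y$ drawn last, say from $N_v(C)$. This draw was clean, so $Y\subseteq C\cup\{x\}$. Thus all of $Y$ occurs in the fact for which $x$ was drawn. That fact is the first in the list to contain $x$, so it precedes $\alpha$. We have found a running intersection order.

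By Lemma 5.2, $A\not\models\Pi$. The tester rejects $A$ with positive probability, contradicting one-sided error.

*Testers that know the domain.* Finally, suppose that the tester is told that the active domain is $\{1,\dots,N\}$ and may use any of these names. Note that $\mathrm{adom}(B)$ consists of all vertices of $G$. Let $N$ be their number. We make two adjustments.

First, name the vertices by a uniformly random bijection, revealed as the run proceeds. A name that the tester uses without having encountered it then denotes a uniformly random vertex outside $K$. We treat this as a draw with $C=\emptyset$: pick a uniformly random vertex of $G$, and if it lies in $K$, count the draw as not clean and resample. By Point 2, the draw again fails to be clean with probability at most $\ell\delta$. There is still at most one draw per position of a query. The acyclicity argument is unchanged, because the vertex $x$ considered there has an earlier neighbor and hence does not come from such a draw.

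Second, $A$ must have exactly $N$ constants. Multiply all multiplicities in $B$ by $N$ at the outset, which affects neither farness nor the answers to completion queries. The number of constants in $A$ is bounded in terms of $\ell$ and $\mathbf S$, whereas $N\ge1/\delta$ by Point 2. For small enough $\delta$, the number $j=N-|\mathrm{adom}(A)|$ therefore satisfies $0<j<N$.

Since $K\subseteq\mathrm{adom}(A)$, some vertex of $G$ lies outside $K$. So some fact $\alpha$ of $A$ contains a fresh constant $z$, and $\alpha$ has multiplicity at least $N$. In $j$ of its occurrences, replace $z$ with pairwise distinct new constants. The new facts have the same trace as $\alpha$, map homomorphically to $\alpha$, and attach to $\alpha$ as leaves of the join tree. Giving the constants outside $K$ the unused names yields the same contradiction as before. ∎

Theorems 4.1 and 5.1 together give the following classification.

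**Corollary 5.4.** *Over bag databases, falsity of a Boolean MDLog program is constant query testable with one-sided error if and only if the program is equivalent to an α-acyclic MDLog program.*

## 6 Conclusion

We have given direct proofs of the two main testability theorems of [ALM+26] and completed the classification of Boolean MDLog programs for one-sided error over bag databases. The structural theorem of [ALM+26] on a single crucial cycle or simplex is not needed for this, and we have not reproved it.

Our lower bound uses multiplicities to give all facts of $D$ the same total weight in $B$. It uses one-sided error to obtain a contradiction from a single run. It thus leaves open the classification under set semantics and under two-sided error. It would also be interesting to know how far the bound $(2/\varepsilon)^{O(1/\varepsilon)}$ of Lemma 3.1 can be improved.
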